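# Differentially private exact recovery for stochastic block models with a public hint

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic block model (SBM), the edges of a random graph depend on a hidden partition of its $n$ vertices, and exact recovery asks for this partition. Several algorithms for exact recovery under edge differential privacy treat the community sizes as public. They thus receive $O(\log n)$ bits about the answer at no cost in privacy.

We ask how much such a *hint* can be worth. For SBMs with logarithmic degrees, including the Asymmetric, Censored and General Structure models, we find the shortest hint that permits $(\epsilon,\delta)$-private exact recovery with $\delta=n^{-c}$. Outside finitely many values of $\epsilon$, its length is $(\beta^*+o(1))\log_2 n$ for an explicit $\beta^*$. Above a critical budget $\epsilon_0$ no hint is needed. Below it, the length is $(\epsilon_0/\epsilon)\log_2(1/\delta)$, up to an additive $(2+o(1))\log_2 n$. The lower bound holds for every hint and every algorithm. It is matched by one weighted count of the community members, with an algorithm that takes polynomial time on every graph.

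## 1 Introduction

The stochastic block model is the standard test case for community detection. When degrees are of order $\log n$, exact recovery has a sharp threshold. For two equal communities with edge probabilities $a\log n/n$ and $b\log n/n$, it lies at $\sqrt a-\sqrt b=\sqrt2$ [1, 2]. Thresholds are also known for unequal communities and for labelled edges [3, 4, 5].

The edges of a network are often sensitive, which has led to the study of exact recovery under edge differential privacy (DP) [6, 7]. Nguyen and Vullikanti [8] considered three non-symmetric SBMs and applied the Stability mechanism to semidefinite programs (SDPs). Two of their three SDPs have constraints built from the exact community sizes. The sizes depend on the hidden partition and not on the edges, so using them spends no privacy budget.

The same is true of any other summary of the partition, such as the sum of the identification numbers of one community's members. Without privacy, there is little reason to study so short a message. It is unnecessary above the threshold, and strictly below the threshold polynomially many vertices are ambiguous. With privacy there is a third regime, in which the graph determines the partition but the algorithm may not release it.

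*How many public bits about the communities are needed for private exact recovery, and which bits should they be?*

### 1.1 Our contributions

We work in a labelled SBM that contains the three models of [8]:

- *Binary Asymmetric*, with two communities of unequal sizes.
- *Binary Censored*, with noisy signs on the edges of a random graph.
- *General Structure*, with several communities and outliers.

*We determine the optimal length of a public hint, including its leading constant, and attain it in polynomial time* (Theorem 1). Table 1 summarizes the result.

| Privacy budget | Parameter $\delta$ | Shortest hint |
|---|---|---|
| $\epsilon>\epsilon_0$ | $n^{-c}$, any $c$ | none |
| $\epsilon<\epsilon_0$ | $n^{-c}$, $c<\theta$ | none |
| $\epsilon<\epsilon_0$, generic | $n^{-c}$, $c>\theta$ | $(\beta^*+o(1))\log_2n$ bits, with $\beta^*\ge c-\theta$ |
| $\epsilon<\epsilon_0$ | $0$ | longer than every constant multiple of $\log n$ |

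**Table 1.** The constants $\epsilon_0,\theta,\beta^*$ and the term "generic" are defined in Section 3. When $\epsilon<\epsilon_0$, we have $\theta\le1$.

Hence $O(\log n)$ public bits restore the non-private threshold for every fixed $\epsilon$ and $c$. The choice of bits matters. Our lower bound grants the algorithm the exact community sizes, and our algorithm does not use them, so publishing the sizes leaves the threshold unchanged.

The main difficulty is that $\delta$ is spent on sets of outputs. Polynomially many wrong partitions may agree with the hint, each too unlikely to matter alone. The lower bound accumulates their probability one vertex at a time. The algorithm discards candidates along a boundary that a single edge change can move only $\delta$ probability across.

### 1.2 Related work

Seif et al. [6] gave the first conditions for private exact recovery. Chen et al. [7] obtained polynomial time for constant $\epsilon$, and a lower bound for pure DP that is tight up to constants. The closest work to ours is [8]. Later papers treat the censored model [9], near-linear running time [10] and weak recovery under pure DP [11]. To our knowledge, the value of a hint has not been studied in this line of work.

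Side information attached to individual vertices has been studied without privacy [12, 13]. Public samples in private learning are related to compression and list learning [14].

We borrow several ideas:

- Selecting from a list by a short hash is classical in coding theory [15, 16].
- Abstaining on unstable inputs comes from [17], and scoring an output by a distance in the data from [18].
- Our linear program adapts the Lipschitz constructions of [19, 20].
- Our lower bound iterates the packing argument of [21].
- Degree profiles and local refinement follow [3, 5], and concentration conditions that survive $O(\log n)$ edits follow [6, 8].

## 2 Preliminaries

Write $\ell=\log n$ and $x_+=\max(x,0)$. All parameters other than $n$ are constants, $n$ is sufficiently large, and w.h.p. means with probability $1-o(1)$.

**Stochastic block models.** Fix $r\ge2$, positive proportions $\rho_1,\dots,\rho_r$ with sum $1$, and symmetric $r\times r$ matrices $Q^1,\dots,Q^L$ with positive entries. An *assignment* is a map $\sigma:[n]\to[r]$. It is *balanced* if each community $k$ has $\rho_kn\pm n^{2/3}$ members. The Hamming distance between assignments is $|\sigma-\tau|$.

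Given a balanced $\sigma^*$, each pair $\{i,j\}$ independently carries an edge of label $\lambda$ with probability $Q^\lambda_{\sigma^*(i)\sigma^*(j)}\ell/n$, and otherwise no edge. The Asymmetric and General Structure models have $L=1$, with the outliers forming one more community. The Censored model has $L=2$, with rates $a(1-\xi)$ and $a\xi$ for the correct and incorrect sign.

Let $A^\lambda$ be the adjacency matrix of label $\lambda$, and let $\bar A^\lambda_\sigma(i,j)=Q^\lambda_{\sigma(i)\sigma(j)}\ell/n$. We use one external result, a special case of [22, Theorem 5].

**Lemma 1.** There is a constant $C_0$, depending only on the $Q^\lambda$, such that w.h.p. $\|A^\lambda-\bar A^\lambda_{\sigma^*}\|_2\le C_0\sqrt\ell$ for every $\lambda$.

**Profiles.** The *profile* $z_i(G,\sigma)\in\mathbb R_{\ge0}^{r\times L}$ has as coordinate $(k,\lambda)$ the number of edges of label $\lambda$ from $i$ to $\sigma^{-1}(k)$, divided by $\ell$. Distances between profiles use the norm
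$$\|v\|=\frac12\sum_k\Big(\sum_\lambda|v_{k\lambda}|+\Big|\sum_\lambda v_{k\lambda}\Big|\Big).$$
Turning profile $y$ into profile $z$ takes exactly $\ell\|y-z\|$ edits. Community $k$ has mean profile $\mu_k=(\rho_{k'}Q^\lambda_{kk'})_{k',\lambda}$. Its rate function and typical set are
$$I_k(z)=\sum_x\Big(\mu_{k,x}-z_x+z_x\log\frac{z_x}{\mu_{k,x}}\Big),\qquad K_k=\{z\ge0:I_k(z)\le1\},$$
where $x$ ranges over the coordinates. Each $K_k$ is compact and convex. We assume throughout that
$$d_0:=\min_{k\ne k'}\operatorname{dist}(K_k,K_{k'})>0 .$$
This is the strict Chernoff–Hellinger condition for non-private exact recovery [3, 5].

**Privacy model.** Graphs are neighbors, written $G\sim G'$, if they differ on one pair by an insertion, deletion or change of label. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(G)\in S]\le e^\epsilon\Pr[\mathcal M(G')\in S]+\delta$ for all $G\sim G'$ and all $S$. We take $\epsilon>0$ and $\delta=n^{-c}$ with $c>0$.

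**Problem statement.** A *$\beta$-hint* is a function $h$ of the assignment with at most $n^\beta$ values. It may use public randomness independent of $\sigma^*$ and $G$. The algorithm knows the model parameters and receives $G$ and $H=h(\sigma^*)$. We require that:

1. It outputs the partition of $\sigma^*$ w.h.p.
2. It is $(\epsilon,\delta)$-DP in $G$ for every value of $H$ and of the public randomness.

## 3 Exact Recovery with a Public Hint

**Definition 1.** For $k\ne k'$ and $t\ge0$, let
$$s_{kk'}(t)=\max\{1-I_{k'}(z):z\ge0,\ \operatorname{dist}(z,K_k)\le t\},\qquad \epsilon_{kk'}=\max_{t>0}\frac{s_{kk'}(t)}{t}.$$
Let $\epsilon_0=\max_{k\ne k'}\epsilon_{kk'}$. Call $\epsilon$ *generic* if it equals none of the $\epsilon_{kk'}$. Define
$$g(t)=\max_{k\ne k'}s_{kk'}(t/\epsilon)_+,\qquad \theta=\min\{t>0:g(t)\ge t\},\qquad f(T)=\max_{\sum t_j\le T}\sum_j g(t_j).$$
Here $\min\emptyset=\infty$, and the last maximum is over finite families of nonnegative numbers. Put $\beta^*=0$ if $c<\theta$, and otherwise
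$$\boxed{\ \beta^*=\max_{0\le T\le c}\big[f(T)-(T+\theta-c)_+\big].\ }$$

About $n^{g(t)}$ vertices can be disguised as typical members of another community by $t\ell/\epsilon$ edits. Privacy lets a probability fall by a factor $n^{-t}$ over that many edits. So $\theta$ is the smallest cost at which the number of disguises makes up for this fall.

Our hint is the *weighted count*
$$h(\sigma)=\sum_{i\in[n]}w_{i,\sigma(i)}\bmod M,\qquad M=\lfloor n^\beta\rfloor,\tag{1}$$
where the public weights $w_{i,k}$ are independent and uniform in $\mathbb Z_M$. For $\beta=0$ it carries no information.

**Theorem 1.**

(a) Suppose that $c<\theta$ and $\beta=0$, or that $c\ge\theta$ and $\beta>\beta^*$. With the hint (1), Algorithm 1 is $(\epsilon,n^{-c})$-DP and takes polynomial time on every input. It achieves exact recovery for every balanced $\sigma^*$.

(b) Suppose that $\epsilon$ is generic and $0\le\beta<\beta^*$. Let $\sigma^*$ be uniform among assignments with prescribed, publicly known, balanced sizes. For every $\beta$-hint, every $(\epsilon,n^{-c})$-DP algorithm succeeds with probability $o(1)$.

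**Corollary 1.** (Complete proof in Appendix A) If $\epsilon>\epsilon_0$, then $\theta=\infty$ and no hint is needed. If $\epsilon<\epsilon_0$, then $\theta\le1$ and
$$\max\Big\{c-\theta,\ \frac{\epsilon_0}{\epsilon}c-2\Big\}\le\beta^*\le\frac{\epsilon_0}{\epsilon}c .$$
In the latter case, no hint of $O(\log n)$ bits permits exact recovery under pure $\epsilon$-DP.

For $c>1$, the hint length is therefore discontinuous in $\epsilon$. It jumps from zero to at least $(c-1-o(1))\log_2n$ as $\epsilon$ falls below $\epsilon_0$.

**Two equal communities.** Let $\psi(u)=\frac a2(1-e^{-u})+\frac b2(1-e^u)$ and $\omega=\max_{u>0}(\psi(u)-1)/u$, where $a>b$. Then $\epsilon_0$ is the smallest positive root of $\psi(\epsilon)+\epsilon\omega=1$ (Appendix A). For $a=18$ and $b=2$, this gives $\epsilon_0\approx0.088$.

**The Censored model.** Theorem 2 of [8] states that $a(\sqrt{1-\xi}-\sqrt\xi)^2>1$ and $c/\epsilon<a$ suffice without a hint. These conditions need strengthening. They hold for $a=100$, $\xi=0.4$, $\epsilon=0.04$ and $c=2$. There $\|\mu_1-\mu_2\|=a(1-2\xi)=20$, so $\epsilon_{12},\epsilon_{21}\ge0.05>\epsilon$ and $\beta^*\ge1$. The discrepancy comes from a term of order $\log n$ that is dropped from a Chernoff exponent in [8].

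## 4 Lower bound for arbitrary hints

We disguise a constant number of vertices, one after another, according to the following plan.

**Definition 2.** A *chain* consists of numbers $t_j,g_j>0$, communities $k_j\ne k_j'$ and profiles $y_j,z_j$, for $j\in[J]$, with
$$I_{k_j}(y_j)<1,\qquad I_{k_j'}(z_j)=1-g_j,\qquad \epsilon\|y_j-z_j\|\le t_j .$$
The sums $T_j=\sum_{l\le j}t_l$ and $E_j=\sum_{l\le j}g_l$ must satisfy
$$T_j-(E_{j-1}-\beta)_+<c\quad\text{for all }j\in[J],\qquad T_J<(E_J-\beta)_+ .\tag{2}$$

**Proposition 1.** (Complete proof in Appendix B) If $\epsilon$ is generic and $0\le\beta<\beta^*$, a chain exists.

**Proposition 2.** (Complete proof in Appendix B) If a chain exists, the conclusion of Theorem 1(b) holds.

**Proof sketch.** After $j$ disguises, about $n^{E_j}$ histories explain the resulting graph equally well. Typically at least $n^{(E_j-\beta)_+}$ of them share the true hint. An accurate private algorithm must output one of their partitions with probability about $n^{(E_j-\beta)_+-T_j}$ or more. The first condition in (2) keeps this probability above $\delta$ during each disguise. The second makes it exceed $1$ at the end.

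## 5 Polynomial-time algorithm

We assume the hypothesis of Theorem 1(a), and first fix some constants.

**Lemma 2.** (Complete proof in Appendix A) There are $c'>c$, $\theta'\in(0,\theta)$, $\kappa\in(0,1)$ and $\gamma>0$ with the following property. Let $(t_j)$ be a finite nonnegative family with $\sum_{j:t_j\ge\theta'}t_j<c'$, and put $T=\sum t_j$ and $E=\sum g(t_j)$. Then:

(i) $E\le(1-\kappa)T+c'/\theta'$.

(ii) If $E>\beta$, then $T-E+\beta\ge\max\{c'-\theta',\gamma\}$.

Set
$$R=\frac{c'+c'/\theta'}{\kappa},\quad m_1=\Big\lceil\frac{3R}{\epsilon d_0}\Big\rceil+1,\quad m=4m_1+\Big\lceil\frac{c'}{\theta'}\Big\rceil+2,\quad \eta=\frac12\min\Big\{c'-c,\gamma,\frac{\epsilon d_0}2\Big\}.$$

Let $\Gamma$ be the group of permutations of $[r]$ that preserve $\rho$ and every $Q^\lambda$. An assignment $\sigma$ *matches* if $h(\pi\circ\sigma)=H$ for some $\pi\in\Gamma$. Define the *deficits*
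$$\Delta_i(k;G,\sigma)=\epsilon\operatorname{dist}(z_i(G,\sigma),K_k),\qquad \Delta_i(G,\sigma)=\Delta_i(\sigma(i);G,\sigma).$$

**Definition 3.** The *cost* $C(G,\sigma)$ is the largest of the following three numbers.

- **Local cost.** $C_1=\max_{|F|\le m}\sum_{i\in F}\Delta_i(G_{-F},\sigma)$, where $G_{-F}$ is $G$ with the edges inside $F$ erased.

- **Spectral cost.** $C_2=\frac\epsilon\ell\max_\lambda\min_{A'}\sum_{i<j}|A^\lambda_{ij}-A'_{ij}|$. The minimum is over symmetric $A'\in[0,1]^{n\times n}$ with zero diagonal and $\|A'-\bar A_\sigma^\lambda\|_2\le C_0\sqrt\ell$.

- **List cost.** A *pattern* is a tuple $P=(\sigma',t_1,\dots,t_j)$ with $|\sigma'-\sigma|\le m$, $0\le j\le m$, and each $t_l$ a multiple of $1/\ell$ in $[0,R+1]$. Let $\mathcal A_P$ consist of the assignments $\tau$ that differ from $\sigma'$ at exactly $j$ vertices $v_1,\dots,v_j$, where $\sigma'(v_l)=\sigma(v_l)$ and $\Delta_{v_l}(\tau(v_l);G,\sigma)\le t_l$. Then $C_3=\frac{\epsilon}{2\ell}\min\sum_ix_i$, over $x\in[0,1]^n$ such that every pattern satisfies
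$$\sum_{\tau\in\mathcal A_P\text{ matching}}\Big(1-\sum_{i:\tau(i)\ne\sigma'(i)}x_i\Big)_+\le n^{(\sum_lg(t_l)-\beta)_++\eta}.\tag{3}$$

The list cost counts, fractionally, the vertices that must be set aside before the hint thins out nearby assignments as a random hash would. The vector $x=\mathbf 1$ is always feasible.

**Definition 4.** An assignment is *admissible* for $G$ if it is balanced, it matches, $C(G,\sigma)\le R$, and
$$\Lambda(G,\sigma):=\sum_{i:\,\Delta_i(G,\sigma)\ge\theta'}\Delta_i(G,\sigma)<c' .$$

Only large deficits count toward $\Lambda$. A candidate can therefore cross this boundary only when an endpoint of the edited pair has a large deficit. This is the source of the term $\theta$ in $\beta^*$. Cost, admissibility and the induced partition are all constant on $\Gamma$-orbits.

**Algorithm 1.** $\mathcal M_{\rm Hint}(G,H)$

1. List the admissible orbits and compute their costs.
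2. Let $\varphi(x)=\big(1+\exp((\ell-1)x-\ell^{3/4})\big)^{-1}$.
3. Make one draw, choosing each admissible orbit $o$ with probability $\varphi(C(G,o))$ and $\perp$ with the remaining probability.
4. Output the partition of the chosen orbit, or $\perp$.

The analysis has three steps, which together prove Theorem 1(a). Complete proofs are in Appendix C.

**Step 1. Admissible assignments are close together.**

**Proposition 3.** For every input, if $\sigma$ and $\tau$ are admissible, then $|\sigma-\pi\circ\tau|\le4m_1$ for some $\pi\in\Gamma$. Line 1 takes polynomial time.

**Step 2. One edit moves little probability across the boundary.**

**Proposition 4.** For every $H$ and every choice of weights, line 3 defines a probability distribution, and Algorithm 1 is $(\epsilon,n^{-c})$-DP.

**Step 3. The true assignment has small cost.**

**Proposition 5.** W.h.p., $\sigma^*$ is admissible and $C(G,\sigma^*)=O(\ell^{-1/2})$. Its orbit is then chosen with probability $1-o(1)$.

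## 6 Conclusion

A public summary as short as the community sizes can remove the effect of approximate privacy on the exact recovery threshold. Below the critical budget, the price is about $\epsilon_0/\epsilon$ public bits for each bit of $\log_2(1/\delta)$.

We have not settled the boundary $\beta=\beta^*$ or the non-generic values of $\epsilon$, of which there are at most $r(r-1)$. The algorithm needs the model parameters, and the degree of its running time depends on them and on $\epsilon$, $c$ and $\beta$.

## A Threshold Function

**Lemma 3.** Let $i$ lie in community $k$, and let $U\not\ni i$ contain $(\rho_{k'}+O(1/\ell))n$ members of each community $k'$. Let $Z$ be the profile of the edges from $i$ to $U$. Uniformly over bounded $z\ge0$ with $\ell z$ integral, and over $s\in[0,2]$,
$$\Pr[Z=z]=n^{-I_k(z)}e^{O(\log\ell)},\qquad \Pr[I_k(Z)\ge s]\le\ell^{O(1)}n^{-s}.$$

*Proof.* For counts of size $O(\ell)$, the multinomial probabilities are within a constant factor of the Poisson probabilities with means $\ell\mu_k$. Stirling's formula gives the first claim. By the Chernoff bound, $Z$ lies in a fixed box except with probability $n^{-3}$. Summing over the $\ell^{O(1)}$ profiles in that box gives the second. ∎

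**Lemma 4.** The function $g$ is uniformly continuous, is at most $1$, and vanishes on $[0,\epsilon d_0]$. The function $f$ is continuous. If $\epsilon$ is generic and $\theta<\infty$, there are $t$ arbitrarily close to $\theta$ with $g(t)>t$.

*Proof.* Each $s_{kk'}$ is nondecreasing. It is concave because $I_{k'}$ and $\operatorname{dist}(\cdot,K_k)$ are convex, and upper semicontinuous by compactness. Hence it is continuous on $[0,\infty)$. It is negative for $t<d_0$ and equals $1$ for large $t$. This gives the claims on $g$.

At most $T/(\epsilon d_0)$ terms contribute to $f(T)$. So the maximum is attained, and rescaling the terms shows that $f$ is continuous.

Finally, choose a pair with $s_{kk'}(\theta/\epsilon)\ge\theta$. Then $\epsilon\le\epsilon_{kk'}$, and the inequality is strict by genericity. So $s_{kk'}(t_1/\epsilon)>t_1$ for some $t_1$. By concavity, $g(t)>t$ at $t=(1-u)\theta+ut_1$ for every $u\in(0,1]$. ∎

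**Proof of Corollary 1.** We have $g(t)\le(\epsilon_0/\epsilon)t$, with equality at some $t_0>0$. This gives $\theta=\infty$ when $\epsilon>\epsilon_0$.

Let $\epsilon<\epsilon_0$. Then $\theta\le t_0$ and $\theta\le g(\theta)\le1$. Using $\lfloor T/t_0\rfloor$ copies of $t_0$ gives
$$(\epsilon_0/\epsilon)T-1\le f(T)\le(\epsilon_0/\epsilon)T .$$
The upper bound on $\beta^*$ follows. For $c\ge\theta$, the two lower bounds follow by taking $T=\theta\lfloor c/\theta\rfloor$, where $f(T)\ge T$, and $T=c$. For $c<\theta$ both lower bounds are negative, since $(\epsilon_0/\epsilon)c\le g(t_0)\le1$.

A pure $\epsilon$-DP algorithm is $(\tilde\epsilon,n^{-c})$-DP for every $c$ and every generic $\tilde\epsilon\in(\epsilon,\epsilon_0)$. Apply Theorem 1(b) with $c$ large. ∎

**Two equal communities.** Let $u^*=\frac12\log(a/b)$. The minimum of $I_1(y)+u(y_1-y_2)$ is $\psi(u)$, attained at $y(u)=\frac12(ae^{-u},be^u)$. Since $I_1(y(u^*))=\psi(u^*)>1$, some $u_0\in(0,u^*)$ has $I_1(y(u_0))=1$. Thus $y(u_0)$ minimizes $y_1-y_2$ over $K_1$, with value $\omega>0$.

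It follows that $\operatorname{dist}(z,K_1)\ge\omega+z_2-z_1$, and so
$$I_2(z)+\epsilon\operatorname{dist}(z,K_1)\ge\psi(\epsilon)+\epsilon\omega .$$
For $\epsilon\le u^*$, equality holds at $z=\frac12(be^\epsilon,ae^{-\epsilon})$, by comparison with $y(u_0)$. By definition and symmetry, $\epsilon_0$ is the least $\epsilon$ for which the left side is at least $1$ for all $z$. The right side increases from $0$ to more than $1$ on $[0,u^*]$, which proves the formula.

**Proof of Lemma 2.** For any $0<\theta'<\theta$, Lemma 4 and compactness give $\kappa\in(0,1)$ with $g(t)\le(1-\kappa)t$ on $[0,\theta']$. Call a term *large* if $t_j\ge\theta'$. There are at most $c'/\theta'$ large terms and $g\le1$, so (i) holds.

*Case $c<\theta$ and $\beta=0$.* Take $c'=\theta'\in(c,\theta)$. No term is large. If $E>0$, then $T>\epsilon d_0$, so $T-E\ge\kappa\epsilon d_0=:\gamma$.

*Case $c\ge\theta$ and $\beta>\beta^*$.* By continuity, choose $c'>c$ and $\theta'<\theta$ so that
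$$f(T)\le\beta+(T+\theta'-c')_+\qquad\text{for all }T\le c'.\tag{4}$$
Put $\gamma=c'-\theta'$. Suppose $E>\beta$, and order the family with the large terms first. Take the shortest prefix that contains all large terms and whose $g$-values sum to more than $\beta$. Call its sums $T^\circ$ and $E^\circ$.

If $T^\circ\le c'$, then $\beta<E^\circ\le f(T^\circ)$ and (4) give $T^\circ-E^\circ+\beta\ge c'-\theta'$. If $T^\circ>c'$, the last term of the prefix is not large. Minimality then gives $E^\circ\le\beta+\theta'$, and the same inequality follows. Every remaining term has $t_j\ge g(t_j)$, which proves (ii). ∎

## B Lower Bound

**Proof of Proposition 1.** By continuity, some $T<c$ has $f(T)-(T+\theta-c)_+>\beta$. Start with a family attaining $f(T)$, omit the terms with $g(t_j)=0$, and set $g_j=g(t_j)$. Its sums satisfy
$$T^\circ<c,\qquad E^\circ>\beta,\qquad T^\circ-(E^\circ-\beta)+\theta<c .$$
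By Lemma 4, the last inequality remains true with $\theta$ replaced by some $t$ with $g(t)>t$. Append copies of $t$. Each lowers $T_j-(E_j-\beta)$ by $g(t)-t$, so (2) holds after finitely many copies.

The definition of $g$ supplies $k_j,k'_j,z_j$ and $y_j\in K_{k_j}$. Move $y_j$ slightly toward $\mu_{k_j}$ to obtain $I_{k_j}(y_j)<1$, and increase $t_j$ accordingly. The strict inequalities (2) persist. ∎

**Proof of Proposition 2.** All estimates below are uniform in $h$ and $\mathcal M$, so we may fix the public randomness. Round $y_j$ and $z_j$ to multiples of $1/\ell$. This changes rates and distances by $o(1)$.

*The experiment.* Fix disjoint sets $V_1,\dots,V_J$ of $\lfloor n/\ell^2\rfloor$ vertices each. Let $W$ be their union and $U=[n]\setminus W$. The *row* of $v\in W$ lists the states of the pairs $\{v,u\}$ with $u\in U$. In this proof, profiles count only these pairs.

1. Draw $\sigma^*$ and the edges inside $W$ from the model. Call $v\in W$ *free* if it has no edge inside $W$, which has probability $1-O(1/\ell)$. W.h.p. each $V_j$ has at least $\rho_k|V_j|/2$ free vertices of each community $k$. Condition on this event.
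2. Choose $v_j$ uniformly among the free vertices of $V_j$ in community $k_j$.
3. Choose $(Y_j,Z_j)$ uniformly among pairs of rows with profiles $y_j,z_j$ that differ in exactly $\ell\|y_j-z_j\|$ places. By symmetry, each of the two is uniform among the rows with its profile.
4. Draw the other rows, and the pairs inside $U$, from the model.

Let $G_j$ be the graph in which $v_l$ has row $Z_l$ for $l\le j$ and row $Y_l$ for $l>j$. Let $\bar\sigma$ be $\sigma^*$ with every $v_j$ moved to $k'_j$. Let $H=h(\sigma^*)$.

*The first graph is typical.* Fix the outcome of item 1. Let $n_j$ count the free vertices of $V_j$ in community $k_j$ with profile $y_j$. The law of $G_0$ has density $\prod_jn_j/\mathbb En_j$ with respect to the model. Under the model, the $n_j$ are independent binomials whose means tend to infinity, by Lemma 3 and $I_{k_j}(y_j)<1$. The density therefore tends to $1$ in $L^2$. So $(\sigma^*,G_0)$ is within total variation $o(1)$ of the model.

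Let $q_0$ be the probability, over the coins of $\mathcal M$, that $\mathcal M(G_0,H)$ is correct. It suffices to show that $q_0<1/\ell$ w.h.p.

*The last graph hides the chosen vertices.* Let $S_j$ be the set of free $v\in V_j$ with $\bar\sigma(v)=k'_j$ and profile $z_j$ in $G_J$. By Lemma 3 and binomial concentration, w.h.p. $|S_j|\ge n^{g_j-o(1)}$ for all $j$.

Given $(\bar\sigma,G_J)$, the tuple $(v_1,\dots,v_J)$ is uniform on $\prod_jS_j$. To see this, replace $v_j$ by another member of $S_j$. In $\sigma^*$ this exchanges the communities of two free vertices of $V_j$, which preserves the probabilities in items 1 and 2. The two rows have the same profile, so the probability of $G_J$ in items 3 and 4 is also preserved.

Condition on $(\bar\sigma,G_J)$ from now on. Each tuple determines an assignment, by returning its vertices to the communities $k_j$, and hence a hint. Distinct tuples give distinct partitions, because the assignments agree on $U$, which meets every community.

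*The hint leaves many tuples.* Let $\mathcal E_j$ be the set of partitions of the tuples that end in $(v_{j+1},\dots,v_J)$ and have hint $H$. Put $N_j=|\mathcal E_j|\ge1$, so $N_0=1$.

Given this ending, the hint divides $\prod_{l\le j}S_l$ into at most $n^\beta$ classes. Classes of relative size below $1/(\ell n^\beta)$ cover at most a $1/\ell$ fraction. Hence w.h.p., for all $j$,
$$N_j\ge n^{(E_j-\beta)_+-o(1)}.\tag{5}$$

*Summing over one vertex.* Define
$$q_j=\Pr_{\mathcal M}[\mathcal M(G_j,H)\in\mathcal E_j],\qquad \tilde q_j=\Pr_{\mathcal M}[\mathcal M(G_j,H)\in\mathcal E_{j-1}].$$
Condition also on $H$ and $(v_l,Y_l)_{l>j}$. This fixes $G_j$ and $\mathcal E_j$. Given $(v_l)_{l>j}$, the rows $(Y_l)_{l>j}$ are independent of $v_1,\dots,v_j$, so the true partition is uniform on $\mathcal E_j$.

The possible values of $v_j$ divide $\mathcal E_j$ into the possible sets $\mathcal E_{j-1}$, each occurring with probability $N_{j-1}/N_j$. The conditional expectation of $\tilde q_jN_j/N_{j-1}$ is therefore $q_j$. By Markov's inequality, w.h.p. for all $j$,
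$$q_j\ge\frac{N_j}{\ell N_{j-1}}\,\tilde q_j .\tag{6}$$

*Using privacy.* The graphs $G_{j-1}$ and $G_j$ differ in at most $(t_j+o(1))\ell/\epsilon$ pairs. Iterating the privacy inequality gives
$$\tilde q_j\ge n^{-t_j-o(1)}q_{j-1}-\frac{\delta}{e^\epsilon-1}.\tag{7}$$

Suppose that (5) and (6) hold and $q_0\ge1/\ell$. We show by induction that $q_j\ge N_jn^{-T_j-o(1)}$. This holds for $j=0$. If it holds for $j-1$, the first term in (7) is at least $N_{j-1}n^{-T_j-o(1)}$. By (5) and (2), this exceeds $\delta$ by a positive power of $n$. Hence $\tilde q_j\ge N_{j-1}n^{-T_j-o(1)}$, and (6) completes the step.

At $j=J$, (5) and (2) give $q_J>1$, which is impossible. So $q_0<1/\ell$ w.h.p. ∎

## C Analysis of the Algorithm

In Propositions 3 and 4, all estimates are uniform over graphs, hints and weights.

**Lemma 5.** If $G\sim G'$, then $|C(G,\sigma)-C(G',\sigma)|\le\epsilon/\ell$. Moreover,
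$$\sum_{i\in F}\Delta_i(G,\sigma)\le C(G,\sigma)+o(1)\qquad\text{whenever }|F|\le m.\tag{8}$$

*Proof.* Let $\{u,v\}$ be the edited pair. For $C_1$, fix $F$. The pair is either erased in both graphs or has at most one endpoint in $F$. So at most one term changes, by at most $\epsilon/\ell$.

For $C_2$, each minimum is a distance to a fixed nonempty set, and changes by at most $1$.

For $C_3$, take a vector feasible for $G$ and raise $x_u$ and $x_v$ to $1$. In (3), terms with $\tau$ differing from $\sigma'$ at $u$ or $v$ vanish. The other terms are the same for both graphs. The new vector is feasible for $G'$, so the optimum changes by at most $2$.

Finally, erasing the edges inside $F$ moves each profile by at most $m/\ell$, which gives (8). ∎

**Proof of Proposition 3.** Let $\sigma$ be admissible. By (8) and the choice of $m_1$, fewer than $m_1$ vertices have $\operatorname{dist}(z_i(G,\sigma),K_{\sigma(i)})>d_0/3$. Call these vertices *atypical*. Since $C_2\le R$, the minimizing $A'$ has $\|A^\lambda-A'\|_F^2\le2R\ell/\epsilon$. Hence
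$$\|A^\lambda-\bar A^\lambda_\sigma\|_2=O(\sqrt\ell).\tag{9}$$

*Claim.* If $|\tau-\sigma|=N=O(n/\sqrt\ell)$, then $\|z_i(G,\tau)-z_i(G,\sigma)\|<d_0/6$ for all but $N/2$ vertices.

Indeed, coordinate $(k,\lambda)$ of the difference is $(A^\lambda y)_i/\ell$, where $y=\mathbf 1_{\tau=k}-\mathbf 1_{\sigma=k}$. The contribution of $\bar A_\sigma^\lambda$ is $O(N/n)=o(1)$ at every vertex. By (9), the squares of the remaining contributions sum to $O(N/\ell)$. The claim follows.

*Initialization.* Let $B$ be the concatenation, over $\lambda$, of best rank-$r$ approximations of $A^\lambda$. Let $\bar A_\sigma$ be the concatenation of the $\bar A^\lambda_\sigma$. Each block of $B-\bar A_\sigma$ has rank at most $2r$ and norm $O(\sqrt\ell)$, so $\|B-\bar A_\sigma\|_F^2=O(\ell)$.

Call a vertex *good* if its rows in $B$ and $\bar A_\sigma$ are within Euclidean distance $\ell^{3/4}/\sqrt n$. All but $O(n/\sqrt\ell)$ vertices are good. Since the $\mu_k$ are distinct, rows of $\bar A_\sigma$ from different communities are at distance $\Omega(\ell/\sqrt n)$.

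*Closeness.* Let $\tau$ also be admissible. Two vertices that are good for both assignments share a community, in either one, exactly when their rows of $B$ are within $2\ell^{3/4}/\sqrt n$. So $N:=|\sigma-\pi\circ\tau|=O(n/\sqrt\ell)$ for some permutation $\pi$.

Balance forces $\pi$ to preserve $\rho$. It also preserves each $Q^\lambda$, since otherwise $\|\bar A^\lambda_\sigma-\bar A^\lambda_\tau\|_2=\Omega(\ell)$, contrary to (9). Thus $\pi\in\Gamma$. A vertex at which $\sigma$ and $\pi\circ\tau$ differ is atypical for one of them or is an exception in the Claim. Hence $N\le2m_1+N/2$, so $N\le4m_1$.

*Enumeration.* For each of the $n^r$ choices of one representative per community, assign every vertex to the representative with the nearest row of $B$. Then repeat $\lceil\log_2n\rceil+1$ times: simultaneously move each vertex to the community whose $K_k$ is nearest to its current profile.

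For each admissible $\sigma$, a choice of good representatives starts within distance $O(n/\sqrt\ell)$ of $\sigma$. By the Claim, one round turns $N$ errors into at most $m_1+N/2$. So this run ends within distance $2m_1$ of $\sigma$. It suffices to test every assignment within distance $2m_1$ of one of the $n^r$ results.

Each test solves polynomially many convex programs of polynomial size: projections onto the $K_k$, SDPs for $C_2$, and a linear program for $C_3$. ∎

We write the remaining proofs for exact values of these programs. It is enough to compute them deterministically to additive error $1/n$, on a canonical member of each orbit. This changes the exponents below by $o(1)$ and the privacy loss by $O(\ell/n)$, which the spare budget $\epsilon/\ell$ absorbs.

**Lemma 6.** Let $\sigma$ be admissible for $G$, and let $u,v$ be any vertices. Let $\mathcal L$ be the set of admissible $\tau$ with $|\tau-\sigma|\le4m_1$. There is a vertex set $X\supseteq\{u,v\}$ such that, with
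$$V(\tau)=\{i\notin X:\tau(i)\ne\sigma(i)\},\qquad E(\tau)=\sum_{i\in V(\tau)}g(\Delta_i(G,\tau)),$$
we have $\sum_{\tau\in\mathcal L}n^{-(E(\tau)-\beta)_+}\le n^{\eta+o(1)}$.

*Proof.* Let $x$ attain $C_3(G,\sigma)$, so $\sum_ix_i\le2R\ell/\epsilon$. Take $X=\{u,v\}\cup\{i:x_i\ge1/(2m)\}$, which has size $O(\ell)$.

Associate a pattern with each $\tau\in\mathcal L$. Let $\sigma'$ equal $\tau$ on $X$ and $\sigma$ elsewhere. Let the $t_l$ be the numbers $\Delta_i(\tau(i);G,\sigma)$ for $i\in V(\tau)$, rounded up to multiples of $1/\ell$. They are within $O(1/\ell)$ of the deficits $\Delta_i(G,\tau)$. So they lie in $[0,R+1]$, and $\sum_lg(t_l)=E(\tau)+o(1)$.

Only $\ell^{O(1)}$ patterns arise. Each $\tau$ contributes at least $1/2$ to the left side of (3) for its pattern. Each pattern therefore contributes at most $n^{\eta+o(1)}$ to the required sum. ∎

**Proof of Proposition 4.** Let $p_G(o)=\varphi(C(G,o))$ for admissible orbits, and $p_G(o)=0$ otherwise. When there is an admissible orbit, let $o_G$ be one of minimum cost. We first prove that, for some constant $\nu>0$ and all $G\sim G'$,
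$$\sum_{o\ne o_G}p_G(o)\le n^{-\nu},\tag{10}$$
$$\sum_{o\text{ not admissible for }G'}p_G(o)\le\delta.\tag{11}$$

Both sums vanish if nothing is admissible for $G$. Otherwise take $\sigma\in o_G$, let $\{u,v\}$ be the edited pair, and apply Lemma 6. By Proposition 3, every admissible orbit meets $\mathcal L$. Put
$$T(\tau)=\sum_{i\in V(\tau)}\Delta_i(G,\tau),\qquad D(\tau)=C(G,\tau)-(E(\tau)-\beta)_+ .$$
By (8), $T(\tau)\le C(G,\tau)+o(1)$. Since $\Lambda(G,\tau)<c'$, Lemma 2 applies to $T(\tau)$ and $E(\tau)$. Also $\varphi(x)\le n^{-x+o(1)}$ on $[0,R]$. Lemma 6 thus gives, for every nonempty $\mathcal B\subseteq\mathcal L$,
$$\sum_{\tau\in\mathcal B}\varphi(C(G,\tau))\le n^{\eta-\min_{\mathcal B}D+o(1)}.\tag{12}$$

*Proof of (10).* If $\tau(i)\ne\sigma(i)$, then $\Delta_i(G,\tau)+\Delta_i(G,\sigma)\ge\epsilon d_0-o(1)$. As $\sigma$ has minimum cost, (8) gives $C(G,\tau)\ge\epsilon d_0/2-o(1)$ for every $\tau\ne\sigma$ in $\mathcal L$. This bounds $D(\tau)$ when $E(\tau)\le\beta$. Otherwise Lemma 2(ii) gives $D(\tau)\ge\gamma-o(1)$. In both cases $D(\tau)\ge2\eta-o(1)$, and (12) gives (10).

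*Proof of (11).* Let $\tau\in\mathcal L$ be inadmissible for $G'$. Since $c'-\eta>c$, it suffices by (12) to show that $D(\tau)\ge c'-o(1)$. There are two cases.

**Case 1: $C(G',\tau)>R$.** Lemma 5 and Lemma 2(i) give
$$D(\tau)\ge\kappa C(G,\tau)-c'/\theta'-o(1)\ge\kappa R-c'/\theta'-o(1)=c'-o(1).$$

**Case 2: $\Lambda(G',\tau)\ge c'$.** Only the deficits of $u$ and $v$ have changed, so this sum has at most $c'/\theta'+2\le m$ terms. Lemma 5 gives $C(G,\tau)\ge c'-o(1)$, which suffices if $E(\tau)\le\beta$.

Suppose $E(\tau)>\beta$. Since $\Lambda$ has increased, one endpoint, say $u$, has $\Delta_u(G',\tau)\ge\theta'$. Also $u\notin V(\tau)$, because $u\in X$. Applying (8) to $V(\tau)\cup\{u\}$ and then Lemma 2(ii) gives
$$D(\tau)\ge\theta'+T(\tau)-E(\tau)+\beta-o(1)\ge c'-o(1).$$
This proves (11).

*Privacy.* For $x\ge0$ we have $1-\varphi(x)\ge\frac12\exp(-\ell^{3/4})=n^{-o(1)}$. So (10) gives
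$$p_G(\perp):=1-\sum_op_G(o)\ge(1-n^{-\nu/2})(1-p_G(o_G))>0,\tag{13}$$
and line 3 is well defined.

Put $\epsilon'=\epsilon-\epsilon/\ell$. Both $\log\varphi$ and $\log(1-\varphi)$ are $(\ell-1)$-Lipschitz. By Lemma 5, one edit changes $\varphi(C)$ and $1-\varphi(C)$ by a factor of at most $e^{\epsilon'}$. With (11), every set $S$ of orbits satisfies
$$p_G(S)\le e^{\epsilon'}p_{G'}(S)+\delta .$$

It remains to show $p_G(\perp)\le e^\epsilon p_{G'}(\perp)$. This is clear if nothing is admissible for $G'$. Otherwise let $o=o_{G'}$. If $o$ is admissible for $G$, then
$$p_G(\perp)\le1-p_G(o)\le e^{\epsilon'}(1-p_{G'}(o)).$$
If it is not, (11) with the graphs exchanged gives $p_{G'}(o)\le\delta$, so again $p_G(\perp)\le1\le e^{\epsilon'}(1-p_{G'}(o))$. Now apply (13) to $G'$ and use $e^{\epsilon'}\le e^\epsilon(1-n^{-\nu/2})$.

Replacing an orbit by its partition is post-processing, so Algorithm 1 is $(\epsilon,\delta)$-DP. ∎

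**Proof of Proposition 5.** The assignment $\sigma^*$ is balanced and matches. By Lemma 1, $C_2=0$ w.h.p.

*Local cost.* By Lemma 3 and a union bound, w.h.p. every vertex has $I_{\sigma^*(i)}(z_i)\le1+\ell^{-1/2}$, where $z_i=z_i(G,\sigma^*)$. Such profiles are bounded. With $\mu=\mu_{\sigma^*(i)}$, convexity puts $\mu+(z_i-\mu)/(1+\ell^{-1/2})$ in $K_{\sigma^*(i)}$. So every deficit is $O(\ell^{-1/2})$. Hence $\Lambda=0$ and $C_1=O(\ell^{-1/2})$.

*List cost.* We show that $x=0$ is feasible w.h.p. If $k\ne\sigma^*(i)$ and $\Delta_i(k;G,\sigma^*)\le t$, then $I_{\sigma^*(i)}(z_i)\ge1-g(t)$. By Lemma 3 and Markov's inequality, w.h.p. there are at most $n^{g(t)+o(1)}$ such pairs $(i,k)$, simultaneously for the $O(\ell)$ allowed values of $t$. Fix such a graph. Every pattern then has
$$|\mathcal A_P|\le n^{\sum_lg(t_l)+o(1)},$$
and the sets $\mathcal A_P$ do not depend on the weights.

Fix $P$, $\pi\in\Gamma$ and $y\in\mathbb Z_M$. Let $N$ count the $\tau\in\mathcal A_P$ with $h(\pi\circ\tau)=y$. For a constant integer $q$, expand $\mathbb EN^q$ as a sum over sequences $\tau_1,\dots,\tau_q$.

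Call $\tau_s$ *new* if it differs from $\sigma^*$ at a vertex where all earlier members agree with $\sigma^*$. Then $h(\pi\circ\tau_s)$ contains a weight absent from the earlier sums, so it equals $y$ with conditional probability $1/M$. Every $\tau_s$ is within distance $2m$ of $\sigma^*$, so at most $r^{2mq}$ choices of $\tau_s$ are not new. Therefore
$$\mathbb EN^q\le\big(|\mathcal A_P|/M+r^{2mq}\big)^q .$$

By Markov's inequality, $N\le n^{\eta/2}(|\mathcal A_P|/M+r^{2mq})$ except with probability $n^{-\eta q/2}$. There are polynomially many triples $(P,\pi,y)$, so for $q$ large this holds for all of them w.h.p. Taking $y=H$ and summing over $\pi$ gives (3) with $x=0$. Thus $C_3=0$.

It follows that $\sigma^*$ is admissible, and its orbit is chosen with probability
$$\varphi\big(O(\ell^{-1/2})\big)=\big(1+\exp(O(\sqrt\ell)-\ell^{3/4})\big)^{-1}=1-o(1).\qquad∎$$
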